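# The Big Data Newsvendor: A Short Proof of the Generalization Bound

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the generalization bound of Rudin and Vahn (2015, Theorem 1) for the newsvendor who learns a linear ordering rule from $n$ observations of $p$ features. The proof covers the set of rules by one net of fixed mesh and observes that each cell, once magnified, poses a problem of the same kind as the whole. This gives a single inequality for a worst-case exponential moment, and solving it gives the theorem. No stability estimate, martingale inequality, symmetrization, contraction principle or entropy integral is used. We obtain the original bound with its original constants for all $n$, $p$ and confidence levels, as a consequence of a bound in which $p$ is replaced by $\sqrt p$. We also show that the stability claim behind the original proof is false.

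*Key words:* newsvendor, generalization bound, empirical risk minimization, quantile regression, nets

*History:* January 2027

## 1. Introduction

A newsvendor who fits an ordering rule to past data can compute what the rule would have cost, but needs to know what it will cost. Rudin and Vahn (2015) bounded the difference for the linear rule that minimizes the in-sample cost. This bound is their Theorem 1, and their comparison with the true optimal decision (their Theorem 3) is built on it. In this paper we prove it from first principles in under a page. All numbering and comments refer to the February 2015 manuscript, a later version of which appeared as Ban and Rudin (2019).

There are several approaches to such bounds. One is algorithmic stability, the approach of Rudin and Vahn. They argue that deleting one observation changes the cost of the fitted rule by $O(p/n)$, and then apply a theorem of Bousquet and Elisseeff (2002). As we show in Appendix B, the first step fails already for the sample median.

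Another approach is uniform convergence. The shortest valid proof we know of uses Rademacher complexity [Bartlett and Mendelson (2002)]. It combines the inequality of McDiarmid (1989), symmetrization, the contraction principle [Ledoux and Talagrand (1991)] and an estimate for linear classes. In the inventory literature, Xie et al. (2024) study uniform convergence for classes of inventory policies, and Yuan and Wang (2026) obtain faster excess-risk rates for sparse linear rules under a linear demand model with conditions on the noise.

The closest result to our key proposition is a lemma on Lipschitz-parameterized classes in Long and Sedghi (2020, Sec. 2.2). They describe it as essentially known and derive it, with an unspecified constant, from general theorems on empirical processes. Thus the rate $\sqrt{p/n}$ is not new, and our contribution is the proof.

That proof draws on two old ideas. One is the net bound for the norm of a matrix, in which the discretization error is a fraction of the unknown norm and is moved to the other side of the inequality [see Vershynin (2018, Sec. 4.4)]. The other is the chaining method of Kolmogorov and Dudley (1967): iterating our inequality would produce a chain. The newsvendor cost is not linear, so the matrix argument does not apply to it directly. We make it apply by taking the worst case over all Lipschitz losses, after which no chain has to be constructed.

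### Summary of Contributions

In Sec. 2, we describe the model and the boundedness convention under which the theorem is stated.

In Sec. 3, we state one deviation inequality and deduce Theorem 1 of Rudin and Vahn from it. The same inequality gives their Theorem 3, without its bias term, when the optimal rule is taken within the linear class. It also gives a bound that needs no restriction on the size of the orders. We do not treat their regularized and kernel algorithms.

Appendix A contains the proofs, which use only a comparison of volumes and the inequalities of Hölder and Markov. Appendix B compares the argument with the earlier ones and shows that its hypotheses cannot be dropped.

## 2. The Newsvendor with Feature Data

### 2.1. The Model

Features lie in a bounded set $\mathcal X\subset\mathbb R^p$, with first coordinate $x^1=1$, and demand lies in $\mathcal D=[0,\bar D]$ with $\bar D>0$. The sample $S_n$ consists of iid draws $z_i=(\mathbf x_i,d_i)$, $i=1,\dots,n$, from an arbitrary distribution on $\mathcal Z=\mathcal X\times\mathcal D$. With unit backordering and holding costs $b,h>0$, an order $y$ costs

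$$C(y;d)=b(d-y)^++h(y-d)^+ .$$

Write $L=b\vee h$ and $\kappa=(b\vee h)/(b\wedge h)$. Then

$$|C(y;d)-C(y';d)|\le L|y-y'|,\qquad 0\le C(y;d)\le L|y-d|. \tag{1}$$

A *linear rule* is a function $q(\mathbf x)=\sum_{j=1}^p q^jx^j$ on $\mathcal X$. Its true and empirical risks are

$$R_{true}(q)=\mathbb E\,C(q(\mathbf x);d),\qquad \hat R(q;S_n)=\frac1n\sum_{i=1}^n C(q(\mathbf x_i);d_i).$$

Algorithm (NV-ML1) returns a linear rule $\hat q$ that minimizes $\hat R$.

### 2.2. The Range of the Decision

In their Sec. 4, Rudin and Vahn take the output of a learning algorithm to be a function from $\mathcal X$ to $\mathcal D$, so that orders lie in $[0,\bar D]$. Their Lemma 1 uses this convention to bound the cost. We need only that consequence, which is immediate from (1) and is weaker than the convention when $b\ne h$.

**Condition 1.** The rule $q$ satisfies $C(q(\mathbf x);d)\le L\bar D$ for all $(\mathbf x,d)\in\mathcal Z$.

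Condition 1 therefore adds nothing to their hypotheses. Without any restriction on the orders, their bound is false (Appendix B.3).

## 3. Bounds on the Out-of-Sample Cost

We begin with a family of losses that is closed under magnification. Let $E$ be a real normed space of dimension at most $m$, and let $B$ be its closed unit ball. The proofs for this section are in Appendix A.

**DEFINITION 1 (Unit loss).** A *unit loss* is a function $g:E\times\mathcal Z\to\mathbb R$ such that $g(u,z)$ is measurable in $z$, is 1-Lipschitz in $u$, and satisfies $|g(u,z)|\le1$ whenever $u\in B$. Its *deviation* is

$$\Delta_g(u)=\mathbb E\,g(u,z)-\frac1n\sum_{i=1}^n g(u,z_i).$$

**PROPOSITION 1 (Uniform deviation of a unit loss).** *For each unit loss $g$ and each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sup_{u\in B}|\Delta_g(u)|\le 2\sqrt{\frac{3m+\ln(2/\delta)}{n}} .$$

After a change of scale, the newsvendor cost is a unit loss on the space of linear rules. This gives the main result, whose part (b) is Theorem 1 of Rudin and Vahn.

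**THEOREM 1 (Generalization Bound for (NV-ML1)).** *Let $n,p\ge1$ and $\delta\in(0,1)$.*

*(a) Fix a closed interval $I\supseteq[0,\bar D]$ of finite length $W$. With probability at least $1-\delta$, every linear rule $q$ with values in $I$ satisfies*

$$|R_{true}(q)-\hat R(q;S_n)|\le \varepsilon(W):=LW\sqrt{\frac{3p+\ln(2/\delta)}{n}} . \tag{2}$$

*(b) Let the output $\hat q$ of (NV-ML1) satisfy Condition 1. With probability at least $1-\delta$,*

$$|R_{true}(\hat q)-\hat R(\hat q;S_n)|\le\varepsilon(\kappa\bar D)\le \frac{2(b\vee h)^2\bar D}{b\wedge h}\,\frac pn+\left(\frac{4(b\vee h)^2\bar D}{b\wedge h}\,p+\bar D\right)\sqrt{\frac{\ln(2/\delta)}{2n}} . \tag{3}$$

When orders lie in $[0,\bar D]$, we may take $W=\bar D$ in (2). The asymmetry factor $\kappa$ then disappears, and the bound tends to zero whenever $p/n\to0$, whereas the right side of (3) requires $p^2/n\to0$. Since (2) is uniform over rules, it does not matter how ties in the optimization are broken.

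We next compare the fitted rule with the best rule in its class.

**THEOREM 2 (Comparison with the Optimal Linear Rule).** *Let $\hat q$ and $q^*$ minimize $\hat R$ and $R_{true}$, respectively, over the same class of linear rules, and let both satisfy Condition 1. With probability at least $1-\delta$,*

$$|R_{true}(q^*)-\hat R(\hat q;S_n)|\le\varepsilon(\kappa\bar D)\le 4L\kappa\bar D\,p\sqrt{\frac{\ln(2/\delta)}{2n}} .$$

The last expression is one of the terms in Theorem 3 of Rudin and Vahn. For such $q^*$, that theorem therefore holds with no smoothness assumption and no bias term. If $q^*$ is instead allowed to be a nonlinear conditional quantile, their Theorem 3 is false (Appendix B.3).

Finally, Condition 1 can be removed if the bound is allowed to depend on the size of the fitted rule.

**THEOREM 3 (Generalization Bound for Unrestricted Rules).** *Let $\omega(q)=\sup_{(\mathbf x,d)\in\mathcal Z}|q(\mathbf x)-d|$. With probability at least $1-\delta$, every linear rule $q$ satisfies*

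$$|R_{true}(q)-\hat R(q;S_n)|\le 2L\,\omega(q)\sqrt{\frac{3(p+1)+\ln(2/\delta)}{n}} .$$

The quantity $\omega(\hat q)$ depends only on $\hat q$, $\mathcal X$ and $\bar D$, so the decision maker can evaluate this bound after fitting.

## 4. Conclusion

The generalization bound for the linear newsvendor rests on two facts: the cost is Lipschitz, and the permitted rules lie in a ball of dimension at most $p$. Both facts survive magnification of a small part of the ball. One net and one application of Hölder's inequality are then enough to prove the bound, with room to spare in the constants.

## Appendix A: Proofs of the Results in Sec. 3

We use the following lemma of Hoeffding (1963), and include its usual proof.

**LEMMA 1 (Deviation at one point).** *For a unit loss $g$, a point $v\in B$ and $\lambda>0$, we have $\mathbb E\,e^{\lambda\Delta_g(v)}\le e^{\lambda^2/(2n)}$.*

*Proof.* (Of Lemma 1) Let $Y=g(v,z)\in[-1,1]$ and $\psi(s)=\ln\mathbb E\,e^{s(\mathbb EY-Y)}$. Then $\psi(0)=\psi'(0)=0$. Also $\psi''(s)\le1$, because it is the variance of $Y$ under the distribution reweighted in proportion to $e^{-sY}$. Hence $\psi(s)\le s^2/2$, and by independence $\mathbb E\,e^{\lambda\Delta_g(v)}=e^{n\psi(\lambda/n)}\le e^{\lambda^2/(2n)}$. □

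*Proof.* (Of Proposition 1) Let $T_g=\sup_{u\in B}\Delta_g(u)$. This is measurable because $\Delta_g$ is continuous and $B$ is separable. Fix $\lambda>0$ and put

$$H=\sup_{g}\ \mathbb E\,e^{\lambda T_g},$$

where the supremum is over *all* unit losses. Since $|T_g|\le2$, we have $0<H<\infty$.

*Cover.* Suppose some points of $B$ are pairwise more than $1/4$ apart. The balls of radius $1/8$ around them are disjoint and lie in $\frac98B$, so by volume there are at most $9^m$ such points. Let $V$ be a maximal set of this kind. By maximality, every $u\in B$ equals $v+w/4$ for some $v\in V$ and $w\in B$.

*Magnify.* For a unit loss $g$ and $v\in V$, define

$$g_v(w,z)=4\,[\,g(v+w/4,z)-g(v,z)\,].$$

This function is 1-Lipschitz in $w$ and vanishes at $w=0$, so it is again a unit loss. Moreover $\Delta_g(v+w/4)=\Delta_g(v)+\frac14\Delta_{g_v}(w)$. Therefore

$$e^{\lambda T_g}\le\sum_{v\in V}e^{\lambda\Delta_g(v)}\,e^{\lambda T_{g_v}/4}.$$

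*Solve.* By Hölder's inequality and Lemma 1,

$$\mathbb E\,e^{\lambda T_g}\le\sum_{v\in V}\Big(\mathbb E\,e^{4\lambda\Delta_g(v)/3}\Big)^{3/4}\Big(\mathbb E\,e^{\lambda T_{g_v}}\Big)^{1/4}\le 9^m\,e^{2\lambda^2/(3n)}\,H^{1/4}.$$

Take the supremum over $g$ and divide by $H^{1/4}$. Since $9^4<e^9$, we get

$$H\le 9^{4m/3}e^{8\lambda^2/(9n)}\le e^{3m+\lambda^2/n}.$$

For $s>0$, Markov's inequality with $\lambda=ns/2$ now gives $\mathbb P(T_g>s)\le e^{3m-ns^2/4}$. This equals $\delta/2$ at $s=2\sqrt{(3m+\ln(2/\delta))/n}$. The same bound holds for the unit loss $-g$, and adding the two probabilities completes the proof. □

*Proof.* (Of Theorem 1) (a) Let $E$ be the space of linear rules with the norm $\|u\|=\sup_{\mathbf x\in\mathcal X}|u(\mathbf x)|$. It has dimension at most $p$ and contains the constants. If $c$ is the midpoint of $I$, the linear rules with values in $I$ are exactly $q=c+\frac W2u$ with $u\in B$. By (1),

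$$g(u,(\mathbf x,d))=\frac{2}{LW}\,C\Big(c+\frac W2u(\mathbf x);\,d\Big)-1$$

is a unit loss. Since $R_{true}(q)-\hat R(q;S_n)=\frac{LW}{2}\Delta_g(u)$, Proposition 1 gives (2).

(b) Condition 1 at $d=\bar D$ and at $d=0$ shows that $\hat q$ takes values in the fixed interval

$$I=[\,\bar D-L\bar D/b,\ L\bar D/h\,].$$

This interval contains $[0,\bar D]$ and has length $(L/b+L/h-1)\bar D=\kappa\bar D$, so (a) gives the first inequality in (3). For the second, put $t=\ln(2/\delta)>1/2$. Then $3p+t\le7pt\le8p^2t$, so

$$\varepsilon(\kappa\bar D)\le 4L\kappa\bar D\,p\sqrt{\frac{t}{2n}} . \tag{4}$$

As $L\kappa=(b\vee h)^2/(b\wedge h)$, this is one of the nonnegative terms on the right side of (3). □

This completes the proof of the main theorem. The other two results follow quickly.

*Proof.* (Of Theorem 2) Write $\varepsilon=\varepsilon(\kappa\bar D)$. Both rules take values in the interval $I$ of the last proof, so with probability at least $1-\delta$ both satisfy (2) with $W=\kappa\bar D$. On this event,

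$$\hat R(\hat q;S_n)\le\hat R(q^*;S_n)\le R_{true}(q^*)+\varepsilon,\qquad R_{true}(q^*)\le R_{true}(\hat q)\le\hat R(\hat q;S_n)+\varepsilon .$$

Now apply (4). □

*Proof.* (Of Theorem 3) Let $E$ be the span of the functions $x^1,\dots,x^p,d$ on $\mathcal Z$, with the supremum norm. By (1), $g(u,z)=C(u(z);0)/L$ is a unit loss. For any linear rule $q$ we have $\bar D/2\le\omega(q)<\infty$, and $u=(q-d)/\omega(q)$ lies in $B$. By positive homogeneity, $C(q(\mathbf x);d)=L\,\omega(q)\,g(u,z)$. Apply Proposition 1 with $m=p+1$. □

## Appendix B: Previous Arguments and the Role of the Hypotheses

Nothing in this appendix is used in Appendix A. In all three examples, $b=h=\bar D=1$.

### B.1. Comparison with the Stability Argument

Proposition 2 of Rudin and Vahn asserts that deleting one observation from any sample changes the cost of $\hat q$, at any test point, by at most $L\kappa\bar Dp/n$.

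Take $p=1$ and $n=2k+1\ge3$, so that $\hat q$ is a sample median and the asserted bound is $1/n$. Let $a\in[0,1]$ be the output on the sample of $k$ zeros and $k$ ones. Adding a zero makes the output $0$, and adding a one makes it $1$. At test demand $0$, the three outputs cost $a$, $0$ and $1$. One of the two deletions therefore changes the cost by at least $1/2>1/n$.

Hence (NV-ML1) is not uniformly stable, however ties are broken, and the original argument cannot be repaired by adjusting its constants.

### B.2. Comparison with Uniform Convergence Arguments

The Rademacher proof has four stages:

1. Concentrate the supremum around its mean by McDiarmid's inequality, which is proved from Hoeffding's lemma and a martingale decomposition.
2. Introduce a second sample and random signs.
3. Remove the cost function by the contraction principle, which is proved by induction over the observations.
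4. Bound the resulting linear process by projecting the signs onto a subspace of dimension at most $p$.

It yields $LW\big(\sqrt{p/n}+\sqrt{\ln(2/\delta)/(2n)}\big)$, which is better than (2) by a modest constant factor. Our proof shares Hoeffding's lemma and Markov's inequality with it. In place of the martingale, the second sample, the contraction principle and the projection, it has a volume count and Hölder's inequality.

The usual chaining proof needs a net at every scale and a summation over the scales. The usual one-net proof takes a mesh that shrinks with $n$ and loses a factor $\sqrt{\ln n}$, so it does not give (3) for all $n$. Our proof also uses one net, but its mesh is $1/4$ and no logarithm is lost.

### B.3. Necessity of the Hypotheses

*The bound (3) fails for unrestricted orders.* Let $n\ge2$, $0<\eta<1$ and $\mathbf x=(1,\xi)$. Give the pair $(\xi,d)$ the values $(0,0)$ and $(\eta,1)$ with probability $\frac12(1-\frac1n)$ each, and the value $(1,0)$ with probability $\frac1n$. The sample contains the first two values and omits the third with probability

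$$(1-1/n)^n\,(1-2^{1-n})\ge 1/8 .$$

On this event the unique unrestricted minimizer is $\hat q(\mathbf x)=\xi/\eta$. Its empirical risk is $0$ and its true risk is $1/(n\eta)$. The right side of (3) does not depend on $\eta$, so the bound fails for $\delta<1/8$ and small $\eta$.

*The comparison with $q^*$ fails for nonlinear $q^*$.* Let $\mathbf x=(1,\xi)$ with $\xi$ uniform on $\{-1,0,1\}$, and let $d=\xi^2$. The smooth rule $q^*(\mathbf x)=\xi^2$ has true risk $0$. The values $y_{-1},y_0,y_1$ of any linear rule at the three feature points satisfy $y_{-1}+y_1=2y_0$, so

$$|y_{-1}-1|+|y_1-1|+|y_0|\ge2|y_0-1|+|y_0|\ge1 .$$

Thus $\hat R(\hat q;S_n)$ is at least the smallest of the three sample frequencies, which tends to $1/3$ almost surely. No bound on $|R_{true}(q^*)-\hat R(\hat q;S_n)|$ that tends to zero can hold in this case.
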